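\documentclass[aps,prx,reprint,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\Bern}{\operatorname{Bern}}
\newcommand{\Tr}{\operatorname{Tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\begin{document}

\title{Optimal Scaling of the Postselection Cost across the R\'enyi Thresholds of the Bit-Flip Surface Code}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matching the syndromes of $n$ noisy code blocks raises the decoding threshold to its R\'enyi-$n$ value, at an acceptance probability that is exponentially small in the volume of the code. We determine how small the acceptance probability has to be, up to constants in the exponent.
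Consider the distance-$L$ surface code under independent bit flips, at any rate strictly between $(2-\sqrt2)/4\approx14.6\%$ and the fully postselected threshold $1-1/\sqrt2\approx29.3\%$. This interval contains the R\'enyi-2 and R\'enyi-3 thresholds. For large $L$ and conditional failure probability $e^{-cL}\le\delta\le1/4$, the best acceptance probability of any postselected recovery is $\exp[-\Theta(L\log(L/\delta))]$. On $D$-dimensional cubic decoding graphs, which include repeated noisy measurements, the exponent is $\Theta(L^{D-1}\log(L/\delta))$ in the corresponding interval.
The converse rests on a structural result: above the lower endpoint, the flip noise contains an exact, percolating erasure of coarse-grained strings. The same result shows that, above this endpoint, R\'enyi ensembles of all real orders sufficiently near one are undecodable. Between the ordinary threshold, about $10.9\%$, and $14.6\%$, our converse is conditional on a finite-size inequality.
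\end{abstract}

\maketitle

\section{Introduction}

A noisy stabilizer code has a R\'enyi threshold $p_c^{(n)}$ for each index $n$. For the surface code under bit flips, the ordinary decoding threshold is $p_c^{(1)}\approx10.9\%$~\cite{Dennis,Honecker}. It is followed by $p_c^{(2)}\approx17.8\%$ and $p_c^{(3)}\approx21.1\%$, and the sequence ends at $p_c^{(\infty)}\approx29.3\%$~\cite{Fan,CMM}. Vijay, Colmenarez, and Lee proved that these thresholds are ordered for every qubit stabilizer code under independent-event Pauli noise~\cite{VCL}; see also Ref.~\cite{YLJ}. Building on Refs.~\cite{LiMong,CMM}, they identified $p_c^{(n)}$ as the recovery threshold after postselection on $n$ matching syndromes.

The probability of such a match is exponentially small in the number of qubits, and Ref.~\cite{VCL} asks whether less restrictive conditioning can guarantee recovery more cheaply. Other rules have been studied numerically and through statistical mechanics~\cite{Smith,English}. The best rule accepts the syndromes with the largest logical gap~\cite{English}, but this description does not say how often it accepts. Chen \emph{et al.} argued that an exponential gain in accuracy above threshold requires events of probability $e^{-\Theta(L^2)}$, where $L$ is the distance~\cite{Chen}. Two questions remain. How does the optimal cost depend on the distance and the target accuracy? Does its order change at the intermediate R\'enyi thresholds?

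We answer both for the surface code with $(2-\sqrt2)/4<p<1-1/\sqrt2$. For large $L$ and $e^{-cL}\le\delta\le1/4$, the optimal acceptance probability at conditional failure probability $\delta$ obeys
\begin{align}
-\log A_L(\delta)=\Theta\bigl(L\log(L/\delta)\bigr).
\end{align}
At fixed $\delta$, the cost is therefore far below that of syndrome matching, and its order does not change at $p_c^{(2)}$ or $p_c^{(3)}$. At exponentially small $\delta$, the law proves the estimate of Ref.~\cite{Chen} in this interval. Theorem~\ref{thm:law} gives the result for cubic decoding graphs of every dimension.

Achievability is short: one postselects on a thin slab. The main work is the converse. It starts from the random-rank bound of Ref.~\cite{VCL}, a form of information percolation~\cite{PW,AbbeBoix}, which compares flips of rate $p$ with erasures of rate $4p(1-p)$. That comparison concerns an average entropy, whereas postselection selects rare syndromes. Flips can be simulated exactly from erasures of rate $2p$, but on the square lattice these percolate only for $p>1/4$. We show that, after coarse-graining, the entropy comparison yields an exact percolating erasure in its entire supercritical range (Proposition~\ref{prop:erasure}). This controls rare syndromes, and it also controls R\'enyi orders near one (Theorem~\ref{thm:real}).

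The construction borrows seeds and sprinkling from Grimmett and Marstrand~\cite{GM}, together with the familiar device of splitting off the common part of several probability laws. The last step is a Peierls estimate for a first-passage time~\cite{KestenFPP}. Bond percolation has also been used to bound conditional mutual information in the strongly dephased toric code~\cite{YKVL}.

\section{Postselection law}
\label{sec:law}

Fix $D\ge2$. The decoding graph has vertex set
\begin{align}
V=\{0,\ldots,L\}\times\{1,\ldots,L\}^{D-1}.
\end{align}
Its edges are the nearest-neighbor pairs that are not contained in either boundary layer, $x_1=0$ or $x_1=L$. Each edge $e$ carries an independent fault $b_e\sim\Bern(p)$, with $0<p<1/2$.

We identify sets with binary vectors and write $\partial b\in\F^V$ for the set of vertices incident to an odd number of faults. The syndrome $S$ is the restriction of $\partial b$ to the detectors $0<x_1<L$. The logical bit is the parity $\lambda$ of $\partial b$ on the layer $x_1=0$.

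For $D=2$, this is the distance-$L$ planar surface code under bit flips. For $D=3$, it describes $L$ rounds of that code with equal data and measurement error rates and a perfect last measurement.

Write $P(s):=\Pr(S=s)$ and $m(s):=\E[(-1)^\lambda\mid S=s]$. The best guess for $\lambda$ given $s$ fails with probability $(1-|m(s)|)/2$. A postselection rule accepts $s$ with probability $a(s)\in[0,1]$, so the optimal acceptance probability is
\begin{multline}
A_L(\delta):=\max_a\bigl\{\E\,a(S):\\
\E[a(S)|m(S)|]\ge(1-2\delta)\E\,a(S)\bigr\}.
\label{eq:A}
\end{multline}

Syndrome matching corresponds to $a(s)=P(s)^{n-1}$. Given all other faults, the syndrome determines the faults on the edges that enter detectors from the left. Hence $P(s)\le(1-p)^{(L-1)L^{D-1}}$, and matching has acceptance probability $e^{-\Omega(L^D)}$ for every $n\ge2$.

Let $\theta_c$ be the bond percolation threshold of $\mathbb Z^D$, and let $\beta_c$ be the critical inverse temperature of its Ising ferromagnet. Define $p_-,p_\infty\in(0,1/2)$ by
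\begin{align}
4p_-(1-p_-)=\theta_c,\qquad \frac{p_\infty}{1-p_\infty}=\tanh\beta_c.
\end{align}
The critical edge parameter of the Ising random-cluster model is $2p_\infty$, and it is at least $\theta_c$~\cite{GrimmettRC}. Thus $p_-<p_\infty$. For $D=2$,\begin{align}
p_-=\frac{2-\sqrt2}{4},\qquad p_\infty=1-\frac1{\sqrt2}.
\end{align}
For $D=3$, the numerical critical points give $p_-\approx6.7\%$ and $p_\infty\approx17.9\%$.

\begin{theorem}[Postselection law]
\label{thm:law}
Fix $D\ge2$, $0<p<1/2$, and $0<\delta_0<1/2$. There are $c,C>0$ such that the following hold for all sufficiently large $L$.

\noindent{\rm(a)} If $p<p_\infty$ and $e^{-cL}\le\delta\le\delta_0$, then
\begin{align}
A_L(\delta)\ge\exp\bigl[-CL^{D-1}\log(L/\delta)\bigr].
\end{align}

\noindent{\rm(b)} If $p>p_-$ and $0<\delta\le\delta_0$, then
\begin{align}
A_L(\delta)\le\exp\bigl[-cL^{D-1}\log(L/\delta)\bigr].
\end{align}
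\end{theorem}

For $D=2$, the endpoint $p_\infty$ is the threshold of full postselection~\cite{English}. No rule can exceed it, because no syndrome is more reliable than the trivial one~\cite{Kovalev}.

The theorem also determines the tail of the logical gap
\begin{align}
h(s):=\left|\log\frac{\Pr(\lambda=0\mid s)}{\Pr(\lambda=1\mid s)}\right|.
\end{align}
For $D=2$, this is the magnitude of the domain-wall free energy of the random-bond Ising model on the Nishimori line~\cite{Dennis}.

\begin{corollary}[Tail of the logical gap]
For $p_-<p<p_\infty$, there is $c>0$ such that, for large $L$ and uniformly in $1\le t\le cL$,
\begin{align}
-\log\Pr[h(S)\ge t]=\Theta\bigl(L^{D-1}(t+\log L)\bigr).
\end{align}
\end{corollary}

\begin{proof}
Accepting exactly when $h\ge t$ gives failure probability at most $1/(1+e^t)$, so part (b) bounds $\Pr(h\ge t)$ from above. Conversely, take the rule of part (a) with $\delta=e^{-t}/4$. Every syndrome with $h<t$ has failure probability greater than $e^{-t}/2$. Such syndromes therefore make up at most half of the accepted probability, and $\Pr(h\ge t)\ge A_L(\delta)/2$.
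\end{proof}

We prove part (a) here and part (b) in Sec.~\ref{sec:converse}.

\begin{proof}[Proof of Theorem~\ref{thm:law}(a)]
Let $4\le w\le L$. Accept when all detectors with $0<x_1<w$ are trivial, and guess $\lambda=0$. At most $DwL^{D-1}$ edges touch these detectors, so the acceptance probability is at least
\begin{align}
(1-p)^{DwL^{D-1}}.
\label{eq:slab-accept}
\end{align}

Form a graph from these edges, and contract the layers $x_1=0$ and $x_1=w$ to single vertices $o$ and $o'$. An accepted fault pattern has empty boundary in this graph if $\lambda=0$, and boundary $\{o,o'\}$ if $\lambda=1$. Each fault has weight $p/(1-p)=:\tanh\beta$. The high-temperature expansion of the Ising ferromagnet on this graph gives
\begin{align}
\frac{\Pr(\lambda=1,\text{accept})}{\Pr(\lambda=0,\text{accept})}
=\langle\sigma_o\sigma_{o'}\rangle_\beta.
\label{eq:slab-odds}
\end{align}
The right-hand side is the probability that $o$ and $o'$ are connected in the associated random-cluster model~\cite{GrimmettRC}.

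Any such connection passes through one of the $L^{D-1}$ vertices with $x_1=\lfloor w/2\rfloor$. It joins that vertex to the boundary of the surrounding ball of radius $R=\lfloor w/2\rfloor-1$. Wiring the boundary of the ball and restoring any missing edges can only increase the probability of this event~\cite{GrimmettRC}.

For $\beta<\beta_c$, the wired random-cluster measure on a ball of radius $R$ connects the center to the boundary with probability at most $e^{-c_0R}$, where $c_0>0$~\cite{DRT}. The conditional failure probability is therefore at most $L^{D-1}e^{-c_0(w/2-2)}$.

This is at most $\delta$ for $w=\lceil C_0\log(L/\delta)\rceil$ with $C_0$ sufficiently large. The requirement $w\le L$ holds for $\delta\ge e^{-cL}$, with $c$ small and $L$ large. Equation~\eqref{eq:slab-accept} completes the proof.
\end{proof}

\textit{General recovery operations.--}
For the surface code, Eq.~\eqref{eq:A} also gives the optimum over all postselected quantum recoveries, with $\delta$ the conditional entanglement infidelity. The argument is the one used for channels in Ref.~\cite{VCL}.

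The noisy Choi state is $\sum_sP(s)J_s$. Here $J_s$ is Bell diagonal in syndrome sector $s$, with largest eigenvalue $(1+|m(s)|)/2$ and maximally mixed output marginal. Let $\cR_s$ be the restriction to this sector of a trace-nonincreasing completely positive map, and let $\Phi$ be the normalized logical Bell state. The operator $X_s:=(\mathrm{id}\otimes\cR_s^\dagger)(\Phi)$ is positive, and its trace $a(s)\le1$ is the acceptance probability given $s$. Hence
\begin{align}
\Tr(J_sX_s)\le a(s)\frac{1+|m(s)|}{2},
\end{align}
so the classical rule $a$ does at least as well. This includes recoveries that use independent auxiliary blocks.

\section{Erasure hidden in flip noise}
\label{sec:erasure}

Our input from Ref.~\cite{VCL} is the first half of its random-rank sandwich.

\begin{lemma}[Random-rank bound~\cite{VCL}]
\label{lem:rank}
Let $b$ consist of independent $\Bern(p)$ bits, and let $T,C$ be linear maps with $\ker T\subseteq\ker C$. Let $\Gamma$ contain each location independently with probability $4p(1-p)$. Let $K_\Gamma$ be the subspace of $\ker C$ supported on $\Gamma$. Then
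\begin{align}
H(T(b)\mid C(b))\ge(\log2)\,\E\dim T(K_\Gamma).
\end{align}
\end{lemma}

Applied to the whole code, this comparison cannot give Theorem~\ref{thm:law}(b). Under true erasure noise, one can accept whenever the first layer of edges is intact. That achieves $\delta=0$ with acceptance probability $e^{-O(L^{D-1})}$. We instead apply the lemma inside cubes of a fixed size.

For an integer $\ell$, set $N:=\lfloor(L-1)/\ell\rfloor$. Tile $\{1,\ldots,N\ell\}^D$ by vertex-disjoint cubes of side $\ell$, indexed by $\{1,\ldots,N\}^D$. Two cubes are \emph{adjacent} if their indices are nearest neighbors.

Call a positive function $f$ of the syndrome \emph{$\gamma$-gentle} if flipping any one fault changes $\log f(S)$ by at most $\gamma$. We write $\Pr_f$ and $\E_f$ for the law obtained by reweighting by $f(S)$ and normalizing. The original law has $f=1$.

\begin{proposition}[Hidden erasure]
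\label{prop:erasure}
Let $p_-<p<1/2$ and $0<\epsilon<1$. There are an integer $\ell$ and numbers $\eta\in(0,1)$ and $\gamma>0$ with the following property. For every $L>2\ell$, the noise can be realized as $b=b'+b''$ together with a random record $\cG$. The record declares each cube $Q$ open or closed and selects an anchor vertex $a_Q\in Q$. Moreover:

\noindent{\rm(i)} The bits $b''_e$ are independent $\Bern(\eta/2)$ variables, independent of $(b',\cG)$.

\noindent{\rm(ii)} Given $\cG$, the law of $\partial b'$ is invariant under adding $\{a_Q,a_{Q'}\}$ whenever $Q$ and $Q'$ are adjacent and open.

\noindent{\rm(iii)} For every $\gamma$-gentle $f$ and every set $F$ of cubes,
\begin{align}
\Pr\nolimits_f(\text{all cubes in $F$ are closed})\le\epsilon^{|F|}.
\label{eq:closed}
\end{align}
\end{proposition}

By (ii), a string joining two adjacent open cubes is exactly erased. The proof has three steps. We show that a few boundary parities of a cube are almost uniform. We then make them exactly uniform and join neighboring cubes through small erased seeds. Finally, we bound the dependence between cubes.

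Choose $p_1\in(p_-,p)$ and define $\eta$ by
\begin{align}
1-2p=(1-2p_1)(1-\eta)^2.
\label{eq:split}
\end{align}
Then $b=b^{(1)}+b^{(2)}+b''$, where the three terms are independent product noises of rates $p_1$, $\eta/2$, and $\eta/2$. To generate $b^{(2)}$, \emph{mark} each edge independently with probability $\eta$. Put a fair bit on each marked edge and zero on the others. Set $b':=b^{(1)}+b^{(2)}$.

\begin{proof}[Step I: almost uniform parities]
A \emph{patch} is a $(D-1)$-dimensional cube of side $g$ in a face of $Q$. Take disjoint patches $A_1,\ldots,A_\nu$, with $1\le\nu\le2D$. Let $y^{(1)}$ be the boundary of the restriction of $b^{(1)}$ to edges inside $Q$.

Let $C$ be the restriction of $y^{(1)}$ to the complement of the patches. Let $T$ consist of $C$ and the parity of $y^{(1)}$ on each patch. Since $y^{(1)}$ is even, $C$ determines the sum of these $\nu$ parities. Thus
\begin{align}
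I:=(\nu-1)\log2-H(T\mid C)\ge0.
\end{align}
Write $\cI(p_1,g,\ell)$ for the maximum of $I$ over all such choices of patches.

Suppose that one cluster of $\Gamma$ inside $Q$ meets every patch. For each $i>1$, it contains a path from $A_1$ to $A_i$. This path lies in $K_\Gamma$ and changes exactly the first and the $i$th parity. Hence $\dim T(K_\Gamma)=\nu-1$.

Since $4p_1(1-p_1)>\theta_c$, such a cluster exists with probability tending to one as $g\to\infty$, uniformly in $\ell$ and in the patches (Lemma~\ref{lem:patch} in the Appendix). Lemma~\ref{lem:rank} gives
\begin{align}
\lim_{g\to\infty}\ \sup_{\ell\ge g+2}\cI(p_1,g,\ell)=0.
\label{eq:I-small}
\end{align}
The uniformity in $\ell$ allows the next step to take $\ell$ much larger than $g$.
\end{proof}

\begin{proof}[Step II: seeds and exact invariance]
Between each pair of adjacent cubes, fix
\begin{align}
M:=\lfloor(\ell-2)/g\rfloor^{D-1}
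\end{align}
disjoint pairs of facing patches. Choose them so that each patch meets only one face of its cube. Call such a pair a \emph{seed} if every edge with both endpoints in its union is marked. The $M$ pairs are seeds independently, each with probability at least $\eta^{2Dg^{D-1}}$. On each interface select the first seed, if there is one.

Declare $Q$ closed if one of its interfaces has no seed. Otherwise, the selected seeds determine disjoint patches $A_1,\ldots,A_\nu$ of $Q$. Condition on all the marks, which are independent of $b^{(1)}$. Let $y_Q$ be the boundary of the restriction of $b'$ to edges inside $Q$, and let $\mu$ be its conditional law.

Let $W$ be the group of even subsets of $\bigcup_iA_i$. Let $W_0\subseteq W$ consist of the sets that are even in every patch, so that $|W/W_0|=2^{\nu-1}$. Denote the uniform laws on these groups by $u_W$ and $u_{W_0}$. If $\mu_1$ is the law of $y^{(1)}$, then
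\begin{align}
D_{\mathrm{KL}}(\mu_1*u_{W_0}\,\|\,\mu_1*u_W)=I,
\end{align}
because $T$ and $C$ label the classes of $y^{(1)}$ modulo $W_0$ and $W$, respectively.

Each patch is connected and all its edges carry fair bits. These bits contribute a uniform element of $W_0$ to $y_Q$. Thus $\mu$ is the convolution of $\mu_1*u_{W_0}$ with the contribution of the other marked edges. Data processing and Pinsker's inequality give
\begin{align}
\|\mu-\bar\mu\|_1\le\sqrt{2I},\qquad\bar\mu:=\mu*u_W.
\end{align}

Consider the common part of the translates of $\mu$,
\begin{align}
\mu_*(y):=\min_{v\in W}\mu(y+v).
\end{align}
The law $\mu$ is $W_0$-invariant and $\bar\mu$ is $W$-invariant, so
\begin{align}
\bar\mu(y)-\mu_*(y)\le\sum_{v\in W/W_0}|\mu(y+v)-\bar\mu(y+v)|.
\end{align}
Summing over $y$ yields
\begin{align}
1-\sum_y\mu_*(y)\le2^{\nu-1}\sqrt{2I}\le4^D\sqrt I.
\label{eq:common}
\end{align}

Give each cube an independent uniform variable $U_Q\in[0,1]$. Declare a cube with all its seeds \emph{open} if
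\begin{align}
U_Q\le\mu_*(y_Q)/\mu(y_Q),
\end{align}
and closed otherwise. Let $\cG$ record all marks and all declarations. The anchor of an open cube is the first vertex of its first patch. The anchor of a closed cube is its first vertex. We have not used $b''$, so (i) holds.

Given the marks, the pairs $(y_Q,U_Q)$ are independent of each other and of the faults on edges lying in no cube. Each declaration depends on only one such pair. Hence the $y_Q$ and these remaining faults are still independent given $\cG$. For an open cube, the conditional law of $y_Q$ is proportional to $\mu_*$, which is exactly $W$-invariant.

Now let $Q$ and $Q'$ be adjacent and open. Their seed contains a marked edge $\{x,x'\}$ with $x\in Q$ and $x'\in Q'$. Its bit is still fair given $\cG$. The law of $\partial b'$ is therefore invariant under each of
\begin{align}
\{a_Q\}+\{x\},\qquad\{x\}+\{x'\},\qquad\{x'\}+\{a_{Q'}\}.
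\end{align}
Their sum is $\{a_Q,a_{Q'}\}$, which proves (ii).
\end{proof}

\begin{proof}[Step III: closed cubes are sparse]
By Eq.~\eqref{eq:common}, the probability that a given cube is closed is at most the left-hand side of
\begin{align}
2D\bigl(1-\eta^{2Dg^{D-1}}\bigr)^M+4^D\sqrt{\cI(p_1,g,\ell)}
\le\tfrac12\epsilon^{3^D}.
\label{eq:criterion}
\end{align}
By Eq.~\eqref{eq:I-small}, we can satisfy this inequality by first choosing $g$ large and then choosing $\ell$ large.

Assign to each cube its internal edges and the edges joining it to adjacent cubes in the positive coordinate directions. There are at most $D\ell^D$ such edges. Group $U_Q$ with all marks and noise bits on the edges assigned to $Q$. These groups are independent under the original law.

The declaration of $Q$ depends only on its own group and those of its adjacent cubes. Changing these groups changes $\log f(S)$ by at most $\gamma(2D+1)D\ell^D$. Choose
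\begin{align}
\gamma:=\frac{\log2}{(2D+1)D\ell^D}.
\end{align}
Conditional on all other variables, the $\Pr_f$-law of these groups then has density at most two with respect to their original law. The conditional probability that $Q$ is closed is thus at most $\epsilon^{3^D}$.

Any set $F$ contains at least $|F|/3^D$ cubes whose indices agree modulo three. Their declarations depend on disjoint collections of groups. Successive conditioning gives Eq.~\eqref{eq:closed} and completes the proof of Proposition~\ref{prop:erasure}.
\end{proof}

\section{Converse and R\'enyi orders near one}
\label{sec:converse}

Fix $p>p_-$ and apply Proposition~\ref{prop:erasure} with $\epsilon=1/64$. A logical string now crosses open cubes at no cost. The residual noise $b''$ lets it cross each closed cube at a bounded cost. We use many disjoint strings at once.

Put $r:=\lfloor\sqrt N\rfloor$. Choose $\lfloor N/r\rfloor$ disjoint intervals of length $r$ for the second cube index. A \emph{strip} is an $N\times r$ array of cubes in which the first index is arbitrary, the second lies in one of these intervals, and all others are fixed. There are $J:=\lfloor N/r\rfloor N^{D-2}$ disjoint strips, with
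\begin{align}
J\ge r,\qquad rJ\ge N^{D-1}/2.
\label{eq:J}
\end{align}
A \emph{crossing} of a strip is a path of adjacent cubes in it that joins its two ends. Let $\tau_j$ be the least number of closed cubes on a crossing of strip $j$. Define
\begin{align}
\zeta:=\Bigl(\frac{\eta}{2-\eta}\Bigr)^{2(D+1)\ell},\qquad
\Sigma:=\sum_{j=1}^J\zeta^{\tau_j+1}.
\end{align}

\begin{lemma}[String bound]
\label{lem:string}
For all sufficiently large $L$,
\begin{align}
|m(S)|\le\E[e^{-\Sigma}\mid S].
\label{eq:bias}
\end{align}
Moreover, for every integer $k\ge1$ and every $\gamma$-gentle $f$,
\begin{align}
\Pr\nolimits_f\bigl(\Sigma<\zeta^kJ/2\bigr)\le2^{-rJk/2}.
\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
Condition on $\cG$, and choose a self-avoiding crossing that attains $\tau_j$ in each strip. Let $v_j$ be the sum of the anchor pairs of consecutive cubes that are both open.

At most $2\tau_j$ consecutive pairs remain. For each of them, join the anchors by a path of at most $(D+1)\ell$ edges within the two cubes. Also join the first and last anchors to the boundary layers by straight segments, of total length at most $3\ell$. Let $e_j$ be the sum of these paths and segments. The $e_j$ are nonzero, have disjoint supports, and satisfy
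\begin{align}
|e_j|\le2(D+1)\ell(\tau_j+1).
\end{align}

The set $v_j+\partial e_j$ consists of one vertex in each boundary layer. Therefore the move
\begin{align}
(\partial b',b'')\longmapsto(\partial b'+v_j,\ b''+e_j)
\end{align}
preserves $S$ and flips $\lambda$. The $J$ moves generate a free action of $\F^J$.

Condition also on an orbit of this action, and fix a point in it. By Proposition~\ref{prop:erasure}(ii), adding $v_j$ does not change the probability of $\partial b'$. By (i) and the disjointness of the $e_j$, the point reached by $t\in\F^J$ has probability proportional to $\prod_j\rho_j^{t_j}$, where
\begin{align}
\zeta^{\tau_j+1}\le\rho_j\le\zeta^{-(\tau_j+1)}.
\end{align}
The conditional mean of $(-1)^\lambda$ therefore has magnitude
\begin{align}
\prod_j\frac{|1-\rho_j|}{1+\rho_j}
\le\prod_j(1-\zeta^{\tau_j+1})\le e^{-\Sigma}.
\end{align}
The orbit determines $S$, so averaging at fixed $S$ proves Eq.~\eqref{eq:bias}.

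If $\Sigma<\zeta^kJ/2$, then at least $\lceil J/2\rceil$ strips have $\tau_j\ge k$. Each such strip contains $k$ disjoint paths of closed cubes that join its two long sides, with diagonal steps allowed (Lemma~\ref{lem:block} in the Appendix).

Keep the first $r$ cubes of each path. There are at most $N8^r$ possibilities for each truncated path. A union bound using Eq.~\eqref{eq:closed} bounds the probability in Eq.~\eqref{eq:tail} by
\begin{align}
2^J\bigl(N8^r64^{-r}\bigr)^{k\lceil J/2\rceil}.
\end{align}
For large $L$, we have $N\le2^r$ and $r\ge2$. The last expression is then at most $2^{J-rJk}\le2^{-rJk/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(b)]
Take a rule allowed in Eq.~\eqref{eq:A}, and let $A$ be its acceptance probability. For every $t>0$, Eq.~\eqref{eq:bias} gives
\begin{align}
(1-2\delta)A\le\E[a(S)e^{-\Sigma}]\le\Pr(\Sigma<t)+e^{-t}A.
\end{align}
Choose $t=-2\log(1-2\delta)$. Then $t\le B\delta$, with $B:=4/(1-2\delta_0)$, and
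\begin{align}
A\le\frac{\Pr(\Sigma<B\delta)}{2\delta(1-2\delta_0)}.
\end{align}

Now take
\begin{align}
k:=\left\lfloor\frac{\log[J/(2B\delta)]}{\log(1/\zeta)}\right\rfloor,
\end{align}
so that $B\delta\le\zeta^kJ/2$. Since $J\ge\lfloor\sqrt N\rfloor$, there is $c_1>0$ such that $k\ge c_1\log(L/\delta)\ge1$ for large $L$, uniformly in $\delta\le\delta_0$. Equations~\eqref{eq:J} and~\eqref{eq:tail}, with $f=1$, yield
\begin{align}
A\le\frac{2^{-c_1N^{D-1}\log(L/\delta)/4}}{2\delta(1-2\delta_0)}.
\end{align}
The block size $\ell$ is independent of $L$, so $N=\Theta(L)$. For large $L$, the denominator is absorbed by reducing the constant in the exponent.
\end{proof}

The proof explains the logarithm. There are polynomially many independent opportunities for a logical string. Most of them must have odds at most $\delta/L^{\Omega(1)}$. This requires $\Omega(\log(L/\delta))$ disjoint barriers across most strips, and each complete layer of barriers costs $e^{-\Omega(L^{D-1})}$.

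\textit{Real R\'enyi orders.--}
For real $\alpha>0$, let $Q_\alpha(s)\propto P(s)^\alpha$, and define the R\'enyi deficit
\begin{align}
\Delta_\alpha:=H_\alpha(S,\lambda)-H_\alpha(S).
\end{align}
For the surface code, $I_c^{(\alpha)}=\log2-\Delta_\alpha$. The hierarchy of Ref.~\cite{VCL} concerns integer orders. Since Lemma~\ref{lem:string} tolerates gentle reweighting, it also controls an interval of real orders.

\begin{theorem}[Stability under weak reweighting]
\label{thm:real}
Fix $D\ge2$ and $p_-<p<1/2$. There are $\gamma,c>0$ such that, for all sufficiently large $L$ and every $\gamma$-gentle $f$,
\begin{align}
\E_f|m(S)|\le e^{-c\sqrt L}.
\end{align}
In particular, there is $\alpha_0\in(0,1)$, independent of $L$, with the following property. For each fixed $\alpha$ with $|\alpha-1|\le\alpha_0$, the optimal failure probability under $Q_\alpha$ tends to $1/2$, and $\Delta_\alpha\to\log2$.
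\end{theorem}

\begin{proof}
Reweighting by $f(S)$ does not change conditional laws given $S$. Equation~\eqref{eq:bias} and Eq.~\eqref{eq:tail} with $k=1$ give
\begin{align}
\E_f|m(S)|\le\E_fe^{-\Sigma}\le2^{-rJ/2}+e^{-\zeta J/2}.
\end{align}
The first claim follows from $J\ge\lfloor\sqrt N\rfloor$.

Flipping one fault changes the probability of every fault pattern by a factor between $p/(1-p)$ and its inverse. The same bounds hold for $P(S)$. Thus $f=P^{\alpha-1}$ is $\gamma$-gentle whenever $|\alpha-1|\log[(1-p)/p]\le\gamma$. For such $\alpha$, we have $m(S)\to0$ in probability under $Q_\alpha$. If $\alpha\ne1$, then
\begin{align}
e^{(1-\alpha)\Delta_\alpha}
=\E_{Q_\alpha}\frac{(1+m)^\alpha+(1-m)^\alpha}{2^\alpha}
\longrightarrow2^{1-\alpha}.
\end{align}
For $\alpha=1$, use $\Delta_1=H(\lambda\mid S)$ and continuity of the binary entropy.
\end{proof}

For the surface code, the real-order saturation thresholds therefore satisfy
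\begin{align}
\limsup_{\alpha\to1}p_c^{(\alpha)}\le\frac{2-\sqrt2}{4},
\end{align}
where $L\to\infty$ is taken before $\alpha\to1$.

\section{Conclusion and Outlook}

For independent flips on cubic decoding graphs, we have determined the order of the optimal postselection exponent throughout $p_-<p<p_\infty$. It is $L^{D-1}\log(L/\delta)$ for failure probabilities ranging from a constant down to $e^{-cL}$. The intermediate R\'enyi thresholds are transitions of particular syndrome ensembles. Within this interval, they do not change the order of the optimal cost, which is attained by inspecting a single slab.

We have not proved the converse down to the ordinary decoding threshold. The assumption $p>p_-$ is used only to establish Eq.~\eqref{eq:criterion}. Theorems~\ref{thm:law}(b) and~\ref{thm:real} hold at any $p$ for which that inequality is satisfied, with $\epsilon=1/64$, for one choice of $p_1<p$, $g$, and $\ell$. This condition involves a single finite cube. Whether it holds for every $p>p_c^{(1)}$ remains open; it is a form of sharpness of the transition on the Nishimori line.

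Our bounds also leave the coefficient of $L^{D-1}\log(L/\delta)$ undetermined. The seeds use the pointlike nature of the syndrome defects, so codes with extended excitations need a different way to join neighboring blocks.

\appendix

\section{Two percolation lemmas}

We use the following consequence of supercritical coarse-graining~\cite{Pisztora,PenrosePisztora,AntalPisztora}. Call a cube of side $s$ \emph{good} if it contains a cluster touching all its faces, and no other cluster within the cube has diameter at least $s/10$. For bond percolation with $D\ge2$ and $\theta>\theta_c$, there are $c,C>0$ such that a cube is good with probability at least $1-Ce^{-cs}$.

\begin{lemma}[Connecting patches]
\label{lem:patch}
Let $\theta>\theta_c$ and $2\le g\le\ell$. Fix at most $2D$ patches of side $g$ on the faces of a cube $Q$ of side $\ell$. With probability at least $1-C'e^{-cg}$, one cluster within $Q$ meets every patch. The constants depend only on $D$ and $\theta$.
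\end{lemma}

\begin{proof}
For each patch, choose nested cubes
\begin{align}
B_0\subset B_1\subset\cdots\subset B_t=Q
\end{align}
of distinct sides $s_i=\min(2^ig,\ell)$, such that the patch is a face of $B_0$. Suppose that all these cubes are good. The crossing cluster of $B_0$ meets the patch. The crossing cluster of $B_i$ has diameter at least $s_i-1\ge s_{i+1}/10$, so it lies in the crossing cluster of $B_{i+1}$. The crossing cluster of $Q$ therefore meets the patch.

The probability that this fails for some patch is at most $2DC\sum_{s\ge g}e^{-cs}$.
\end{proof}

\begin{lemma}[Disjoint barriers]
\label{lem:block}
Suppose that every nearest-neighbor path from left to right in a rectangle of $\mathbb Z^2$ contains at least $k$ closed sites. Then the rectangle contains $k$ disjoint self-avoiding paths of closed sites from bottom to top, with diagonal steps allowed.
\end{lemma}

\begin{proof}
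Let $d(x)$ be the least number of closed sites on a path from the left side to $x$, counting both endpoints. Along a left-to-right path, $d$ starts at zero on an open site or one on a closed site. It ends at a value of at least $k$. It increases by at most one per step, and only on entering a closed site.

Hence each of the disjoint sets
\begin{align}
\{x:\ x\text{ is closed and }d(x)=t\},\qquad1\le t\le k,
\end{align}
meets every left-to-right path. By the matching duality of the square lattice~\cite{KestenBook}, any set with this property contains a bottom-to-top path with diagonal steps allowed.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Dennis}
E. Dennis, A. Kitaev, A. Landahl, and J. Preskill, Topological quantum memory, J. Math. Phys. \textbf{43}, 4452 (2002).

\bibitem{Honecker}
A. Honecker, M. Picco, and P. Pujol, Universality class of the Nishimori point in the 2D $\pm J$ random-bond Ising model, Phys. Rev. Lett. \textbf{87}, 047201 (2001).

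\bibitem{Fan}
R. Fan, Y. Bao, E. Altman, and A. Vishwanath, Diagnostics of mixed-state topological order and breakdown of quantum memory, PRX Quantum \textbf{5}, 020343 (2024).

\bibitem{CMM}
L. Colmenarez, \'A. M\'arton, and M. M\"uller, Syndrome resampling enhances quantum error correction thresholds, arXiv:2605.06101.

\bibitem{VCL}
A. Vijay, L. Colmenarez, and J. Y. Lee, Hierarchy of R\'enyi coherent information in stabilizer codes, arXiv:2609.11930.

\bibitem{YLJ}
Z. Yang, Y. D. Lensky, and C.-M. Jian, A mechanism for the R\'enyi hierarchy of decoherence-induced phase transitions, arXiv:2609.30377.

\bibitem{LiMong}
Z. Li and R. S. K. Mong, Replica topological order in quantum mixed states and quantum error correction, Phys. Rev. B \textbf{111}, 125106 (2025).

\bibitem{Smith}
S. C. Smith, B. J. Brown, and S. D. Bartlett, Mitigating errors in logical qubits, Commun. Phys. \textbf{7}, 386 (2024).

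\bibitem{English}
L. H. English, D. J. Williamson, and S. D. Bartlett, Thresholds for postselected quantum error correction from statistical mechanics, Phys. Rev. Lett. \textbf{135}, 120603 (2025).

\bibitem{Chen}
H. Chen, D. Xu, G. M. Sommers, D. A. Huse, J. D. Thompson, and S. Gopalakrishnan, Scalable accuracy gains from postselection in quantum error correcting codes, arXiv:2510.05222.

\bibitem{PW}
Y. Polyanskiy and Y. Wu, Strong data-processing inequalities for channels and Bayesian networks, in \emph{Convexity and Concentration} (Springer, 2017), pp. 211--249.

\bibitem{AbbeBoix}
E. Abbe and E. Boix-Adser\`a, An information-percolation bound for spin synchronization on general graphs, Ann. Appl. Probab. \textbf{30}, 1066 (2020).

\bibitem{GM}
G. R. Grimmett and J. M. Marstrand, The supercritical phase of percolation is well behaved, Proc. R. Soc. Lond. A \textbf{430}, 439 (1990).

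\bibitem{KestenFPP}
H. Kesten, Aspects of first passage percolation, in \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIV}, Lecture Notes in Mathematics Vol. 1180 (Springer, 1986).

\bibitem{YKVL}
T.-H. Yang, A. D. Kim, A. Vijay, and J. Y. Lee, Stability of quantum LDPC states under local Pauli noise, arXiv:2610.22357.

\bibitem{GrimmettRC}
G. Grimmett, \emph{The Random-Cluster Model} (Springer, 2006).

\bibitem{Kovalev}
A. A. Kovalev, S. Prabhakar, I. Dumer, and L. P. Pryadko, Numerical and analytical bounds on threshold error rates for hypergraph-product codes, Phys. Rev. A \textbf{97}, 062320 (2018).

\bibitem{DRT}
H. Duminil-Copin, A. Raoufi, and V. Tassion, Sharp phase transition for random-cluster and Potts models via decision trees, Ann. Math. \textbf{189}, 75 (2019).

\bibitem{Pisztora}
A. Pisztora, Surface order large deviations for Ising, Potts and percolation models, Probab. Theory Relat. Fields \textbf{104}, 427 (1996).

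\bibitem{PenrosePisztora}
M. D. Penrose and A. Pisztora, Large deviations for discrete and continuous percolation, Adv. Appl. Probab. \textbf{28}, 29 (1996).

\bibitem{AntalPisztora}
P. Antal and A. Pisztora, On the chemical distance for supercritical Bernoulli percolation, Ann. Probab. \textbf{24}, 1036 (1996).

\bibitem{KestenBook}
H. Kesten, \emph{Percolation Theory for Mathematicians} (Birkh\"auser, 1982).

\end{thebibliography}

\end{document}
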